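\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\bigO}{\mathsf{O}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\binent}{h_2}
\newcommand{\indic}{\mathds{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the Low-Entropy Moment Problem\\ via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Girish, Shamai and Telatar: under a sufficiently small positive bound on its entropy, a discrete random variable can share the first three moments of a given continuous random variable with finite fourth moment, but not the first four. One application of the Cauchy--Schwarz inequality rules out four moments, and an explicit three-point distribution attains three. The proof gives a single formula for an admissible entropy bound, which reduces to the original constants when the target is symmetric. We also rederive their low signal-to-noise ratio estimate for the capacity of the Gaussian channel under power and entropy constraints.
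\end{abstract}

\section{Introduction}

Let $Y = \sqrt{\snr}\,X + Z$ be the output of a Gaussian channel with input $X$, independent noise $Z \sim \calN(0,1)$ and signal-to-noise ratio (SNR) $\snr > 0$, and write $I(X,\snr) = I(X;Y)$. Under the constraint $\bbE[X^2] \leq 1$, the capacity is $C(\snr) = \frac12\log(1+\snr)$, and a standard Gaussian input attains it. To model inputs that reach the transmitter over a link of limited rate, Girish, Shamai and Telatar \cite{GST25} introduced the \emph{entropy-constrained capacity}
\begin{equation*}
C_H(h,\snr) = \sup_{\substack{\bbE[X^2] \leq 1,\\ H(X) \leq h}} I(X,\snr), \qquad h > 0.
\end{equation*}

At low SNR, a good input is one that reproduces many of the initial Gaussian moments. This leads to a question that makes no reference to the channel: how many initial moments of a continuous random variable $W$ with finite moments can be reproduced with little entropy? The main theorem of \cite{GST25} says that the answer is exactly three whenever $0 < h < \binent(\eta(W))$. Here $\binent$ is the binary entropy function, and $\eta(W) \in (0,\frac12)$ is a constant that is computed there for symmetric $W$.

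We give a simpler proof of this theorem, including its constants (Theorem~\ref{thm: main}). The idea is that a random variable of small entropy sits at one point $a$ most of the time, which makes its kurtosis \emph{about $a$} large. If it shares four moments with $W$, then $W$ has the same kurtosis about $a$. We may therefore take $\eta(W)$ to be the reciprocal of the largest kurtosis of $W$ about any point. For symmetric $W$, finding this number amounts to maximizing a quadratic on an interval.

Section~\ref{sec: capacity} treats the consequence for $C_H$. Section~\ref{sec: moments}, which can be read on its own, states and proves the moment theorem. Section~\ref{sec: conc} closes with some remarks.

\subsection{Prior work}

Theorems~\ref{thm: c_h} and~\ref{thm: main} are due to Girish et al.~\cite{GST25}, apart from the formula \eqref{eqn: eta} for general $W$. Their proof of the moment theorem is the only one we know of; their sequel \cite{GST26} concerns high SNR. They first prove a lemma that decomposes a low-entropy distribution into a dominant atom and a remainder. They then apply the solution of the truncated moment problem \cite{CF91} to the remainder. This leads to a $3\times 3$ Hankel determinant that depends on both the position and the mass of the atom. Its sign is found, subject to a second determinant inequality, by a smallness argument for general $W$ and by a separate analysis in three cases for symmetric $W$. We keep their starting point, the dominant atom, but need neither the decomposition, nor determinants, nor any existence theorem for moment sequences.

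Our tools are classical. The bound $\Pr\{T \neq 0\} \geq \bbE[T]^2/\bbE[T^2]$ is the second moment method, associated with Paley and Zygmund \cite{PZ32}. The largest mass that prescribed moments allow at a given point $a$ is described by the Christoffel function \cite{Akh65}; for four moments, this is the minimum of $\bbE[q(W)^2]$ over polynomials $q$ of degree at most two with $q(a)=1$. Lindsay and Basak \cite{LB00} and Portnoy \cite{Por14} study such bounds for Gaussian moments. We do not use this theory, but in its terms our observation is that the polynomials $1 - c(x-a)^2$ suffice, because only the worst $a$ matters (Proposition~\ref{prop: sharp}). The three-point weights in \eqref{eqn: three} are a standard quadrature rule, found for example in Hong's point estimate method \cite{Hon98}. There the free parameter is used to fit the fourth moment, whereas we send it to infinity.

Moment matching was applied to Gaussian channels with finite input alphabets by Wu and Verd\'u \cite{WV10}. The $\chi^2$ estimate in Section~\ref{sec: capacity} is a version of a known bound, see Wu and Yang \cite[Lemma 9]{WY20}, and we include its derivation.

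\subsection{Notation}

Logarithms are natural; a change of base multiplies all information quantities by the same constant. We write $H(X)$ for the entropy of a discrete random variable, $D(f\,\|\,g)$ for the KL divergence between two densities, and $\indic\{\cdot\}$ for an indicator. The function $\binent(x) = -x\log x - (1-x)\log(1-x)$ increases from $0$ to $\log 2$ on $[0,\frac12]$. A random variable $W$ is \emph{continuous} if it has no atoms, and \emph{symmetric} if $W$ and $-W$ have the same distribution. We put $m_n = \bbE[W^n]$ and say that $X$ \emph{matches $k$ moments} of $W$ if $\bbE[X^n] = m_n$ for $n = 1,\dots,k$.

\section{Low-SNR Asymptotics of $C_H$} \label{sec: capacity}

The following estimate is stated in \cite[Theorem 1]{GST25} for $h < \binent(1/3)$, and is recalled in \cite{GST26} for all $h > 0$. It uses only the constructive half of Theorem~\ref{thm: main}.

\begin{theorem} \label{thm: c_h}
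For each fixed $h > 0$, we have $0 \leq C(\snr) - C_H(h,\snr) = \bigO(\snr^4)$ as $\snr \to 0$.
\end{theorem}

\begin{proof}
The first inequality holds because $C_H$ is a supremum over fewer inputs. Let $s = \snr < 1$ and $G \sim \calN(0,1)$. By Theorem~\ref{thm: main}(ii), we can fix an $X$ with three atoms and $H(X) \leq h$ that matches three moments of $G$. Let $\varphi$ be the standard Gaussian density. The inputs $X$ and $G$ give the output densities $f(y) = \bbE[\varphi(y-\sqrt{s}X)]$ and $g(y) = \bbE[\varphi(y-\sqrt{s}G)]$, which have the same second moment. Since $g$ is the $\calN(0,1+s)$ density, we have $g \geq \varphi/\sqrt{1+s}$. Using $\log x \leq x-1$, we obtain
\begin{equation*}
C(s) - C_H(h,s) \leq C(s) - I(X,s) = D(f\,\|\,g) \leq \int \frac{(f-g)^2}{g} \leq \sqrt{1+s}\int \frac{(f-g)^2}{\varphi}.
\end{equation*}
Completing the square gives $\int \varphi(y-b)\varphi(y-c)/\varphi(y)\,\mathrm{d}y = e^{bc}$ for $b,c \in \bbR$. Take copies $X'$ of $X$ and $G'$ of $G$, with all four variables independent. Then
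\begin{equation*}
\int \frac{(f-g)^2}{\varphi} = \bbE\big[e^{sXX'}\big] - 2\,\bbE\big[e^{sXG}\big] + \bbE\big[e^{sGG'}\big] = \sum_{n=0}^{\infty} \frac{s^n}{n!}\big(\bbE[X^n] - \bbE[G^n]\big)^2.
\end{equation*}
The termwise expansion is valid, and the series converges, for every $s \in (0,1)$, because $e^{s|bc|} \leq e^{sb^2/2}e^{sc^2/2}$ and both $\bbE[e^{sX^2/2}]$ and $\bbE[e^{sG^2/2}]$ are finite. The terms with $n \leq 3$ vanish, so the sum is $\bigO(s^4)$.
\end{proof}

\section{The Moment Problem} \label{sec: moments}

\subsection{Matching moments at low entropy}

Let $W$ be a continuous random variable with $\bbE[W^4] < \infty$. Define its kurtosis $K(a)$ about a point $a \in \bbR$, and the constant $\eta(W)$, by
\begin{equation}
K(a) = \frac{\bbE[(W-a)^4]}{\bbE[(W-a)^2]^2}, \qquad \eta(W) = \frac{1}{\sup_{a \in \bbR} K(a)}. \label{eqn: eta}
\end{equation}
The following is \cite[Theorem 2]{GST25}, with this choice of constant.

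\begin{theorem} \label{thm: main}
Let $W$ be a continuous random variable with $\bbE[W^4] < \infty$. Then $0 < \eta(W) < \frac12$, and the following hold.
\begin{enumerate}
\item[(i)] Every discrete $X$ that matches four moments of $W$ has $H(X) \geq \binent(\eta(W))$.
\item[(ii)] For every $h > 0$, some $X$ with three atoms and $H(X) \leq h$ matches three moments of $W$.
\end{enumerate}
Hence, for $0 < h < \binent(\eta(W))$, the greatest number of moments of $W$ matched by a discrete random variable of entropy at most $h$ is three. If $W$ is symmetric, then
\begin{equation}
\eta(W) = \begin{cases}
\dfrac{m_2^2}{m_4} & \text{if } m_4 \geq 3m_2^2,\\[2ex]
\dfrac{5m_2^2 - m_4}{9m_2^2 - m_4} & \text{if } m_4 < 3m_2^2.
\end{cases} \label{eqn: symmetric}
\end{equation}
\end{theorem}

A standard Gaussian target has $m_2 = 1$ and $m_4 = 3$, so $\eta(W) = \frac13$.

\subsection{Proof of Theorem~\ref{thm: main}} \label{sec: proof}

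Applying the same invertible affine map to $W$ and $X$ does not change $H(X)$, $\eta(W)$, or the number of matched moments. We may therefore assume that $m_1 = 0$ and $m_2 = 1$. Since $W$ is continuous, $m_4 = 1 + \operatorname{Var}(W^2) > 1$.

\paragraph{The constant $\eta(W)$:} Expanding the powers in \eqref{eqn: eta} gives
\begin{equation*}
K(a) = \frac{m_4 - 4m_3 a + 6a^2 + a^4}{(1+a^2)^2}.
\end{equation*}
This function is continuous and tends to $1$ as $|a| \to \infty$, so it is bounded and $\eta(W) > 0$. The average of $K(1)$ and $K(-1)$ is $(m_4+7)/4 > 2$, so $\eta(W) < \frac12$.

If $W$ is symmetric, the numerator equals $(1+a^2)^2 + 4(1+a^2) - (5-m_4)$. Thus
\begin{equation*}
K(a) = 1 + 4t - (5-m_4)t^2, \qquad \text{where } t = \frac{1}{1+a^2} \text{ ranges over } (0,1].
\end{equation*}
For $m_4 \geq 3$, the derivative in $t$ is at least $4 - 4t \geq 0$, so the maximum is $m_4$, at $t = 1$. For $m_4 < 3$, the maximum is $\frac{9-m_4}{5-m_4}$, at the vertex $t = \frac{2}{5-m_4} \in (0,1)$. Undoing the scaling replaces $m_4$ by $m_4/m_2^2$, which gives \eqref{eqn: symmetric}.

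\paragraph{Proof of (i):} Let $a$ be a most likely value of $X$, and let $\epsilon = \Pr\{X \neq a\}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\bbE[(X-a)^2]^2 = \bbE\big[\indic\{X \neq a\}\,(X-a)^2\big]^2 \leq \epsilon\,\bbE[(X-a)^4]. \label{eqn: cs}
\end{equation}
As $X$ matches four moments of $W$, this says that $\epsilon \geq 1/K(a) \geq \eta(W)$. If $\epsilon \leq \frac12$, then
\begin{equation*}
H(X) \geq H(\indic\{X \neq a\}) = \binent(\epsilon) \geq \binent(\eta(W)).
\end{equation*}
Otherwise every atom of $X$ has mass less than $\frac12$, and $H(X) \geq \log 2 \geq \binent(\eta(W))$.

\paragraph{Proof of (ii):} Put $u = v + m_3$, where $v$ is large enough that $u, v > 1$. Define $X$ by
\begin{equation}
\Pr\{X = u\} = \frac{1}{u(u+v)}, \qquad \Pr\{X = -v\} = \frac{1}{v(u+v)}, \qquad \Pr\{X = 0\} = 1 - \frac{1}{uv}. \label{eqn: three}
\end{equation}
These masses are positive and sum to one, and
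\begin{equation*}
\bbE[X] = \frac{1-1}{u+v} = 0, \qquad \bbE[X^2] = \frac{u+v}{u+v} = 1, \qquad \bbE[X^3] = \frac{u^2-v^2}{u+v} = m_3.
\end{equation*}
As $v \to \infty$, the three masses tend to $0$, $0$ and $1$, so $H(X) \to 0$. In particular, $H(X) \leq h$ for large $v$. This completes the proof of Theorem~\ref{thm: main}. \hfill $\blacksquare$

\subsection{Optimality of the bound on the dominant atom}

The next statement is not needed for either theorem. It explains why \eqref{eqn: cs} recovers the constants of \cite{GST25} without loss.

\begin{proposition} \label{prop: sharp}
Let $W$ be as in Theorem~\ref{thm: main}. The minimum of $\Pr\{X \neq a\}$, over all $a \in \bbR$ and all discrete $X$ that match four moments of $W$, is $\eta(W)$.
\end{proposition}

\begin{proof}
The lower bound follows from \eqref{eqn: cs}, which holds for every $a$. For the converse, recall that $K$ is smooth, tends to $1$ at infinity and exceeds $2$ somewhere, so it has a maximizer $a$. Put $\mu_n = \bbE[(W-a)^n]$ and $r = \sqrt{\mu_4/\mu_2}$, so that $\eta = \eta(W) = \mu_2/r^2$. The equation $K'(a) = 4(\mu_1\mu_4 - \mu_2\mu_3)/\mu_2^3 = 0$ gives $\mu_3 = r^2\mu_1$. Since $|\mu_3| \leq \sqrt{\mu_2\mu_4} = \eta r^3$, we have $|\mu_1| \leq \eta r$. Hence
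\begin{equation*}
\Pr\{X = a\} = 1 - \eta, \qquad \Pr\{X = a \pm r\} = \frac12\Big(\eta \pm \frac{\mu_1}{r}\Big)
\end{equation*}
defines a distribution. The first four moments of $X - a$ are $\mu_1$, $\eta r^2 = \mu_2$, $r^2\mu_1 = \mu_3$ and $\eta r^4 = \mu_4$, so $X$ matches four moments of $W$.
\end{proof}

\section{Discussion and Conclusion} \label{sec: conc}

The argument of Section~\ref{sec: proof} shows why the answer is three. Mass $\epsilon$ placed away from a dominant atom can supply unit variance only by reaching distances of order at least $\epsilon^{-1/2}$. Its contributions to the third moment from the two sides can be made to cancel up to any prescribed value, as in \eqref{eqn: three}. Its contributions to the fourth moment are all positive, and by \eqref{eqn: cs} their total is of order at least $1/\epsilon$.

For asymmetric $W$, the proof in \cite{GST25} produces an unspecified constant below which $\Pr\{X \neq a\}$ cannot fall when four moments are matched. By Proposition~\ref{prop: sharp}, no such constant exceeds \eqref{eqn: eta}. Theorem~\ref{thm: main} therefore covers the whole range of $h$ obtained there in this case too. The proposition concerns only the mass of the largest atom, and we do not claim that $\binent(\eta(W))$ is the best possible entropy bound. Like the original proof, ours discards the entropy of $X$ on the event $\{X \neq a\}$.

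\end{document}
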